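# A Second-Moment Proof for Differentially Private k-PCA with Adaptive Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Given $n$ independent samples of a random $d\times d$ matrix with mean $\Sigma$, private stochastic $k$-PCA asks for $k$ orthonormal directions that carry nearly as much of $\Sigma$ as its leading eigenvectors, without revealing any one sample. Düngler and Sanyal [2025] showed that their algorithm $k$-DP-PCA achieves this with an error that shrinks with the randomness of the data. We give a short proof of their theorem. One second-moment recursion and Chebyshev's inequality handle each round of the algorithm, and Ky Fan's inequality links the rounds. The proof needs no almost-sure bound on the samples, and it also gives a guarantee without the exponential sample-size condition. The printed statement needs three amendments, which we state and justify.

## 1 Introduction

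In stochastic $k$-PCA we see independent matrices $A_1,\dots,A_n$ with mean $\Sigma$ and wish to approximate the top $k$ eigenvectors of $\Sigma$. For $k=1$ the standard method is that of Oja [1982], which multiplies a random unit vector by $I+\eta_tA_t$ and renormalizes.

Without privacy, Jain et al. [2016] analyzed this method through the second and fourth moments of the product $\prod_t(I+\eta_tA_t)$, and Huang et al. [2021] treated $k>1$. The simplest analysis we know of for $k=1$ is by Gu et al. [2026]. It needs only second moments and no eigengap. It proves a majorization inequality for the whole spectrum of the product's second moment, and then applies the product to an independent Gaussian vector.

With privacy, methods designed for fixed data, such as that of Dwork et al. [2014], add noise in proportion to the size of a sample. This can be far larger than its fluctuation.

**Example 1.1.** *Let $A_i=x_ix_i^\top$ with $x_i=\pm v+\sigma z_i$, for a unit vector $v$ and standard Gaussian $z_i$. As $\sigma\to0$, the fluctuation $A_i-\Sigma$ vanishes while $\|A_i\|_2\to1$.*

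For $k=1$, Liu et al. [2022] scaled the noise to the fluctuation by running Oja's method on private minibatch means. Düngler and Sanyal [2025] reached general $k$ by deflation. Their proof rewrites the privacy noise as a Gaussian matrix, applies matrix Bernstein, and redoes the moment bounds of Jain et al. under a random projection. It then tracks the spectrum through the deflations by a perturbation argument and concludes with a reduction of Jambulapati et al. [2024].

Düngler and Sanyal [2026] later improved the dependence on $k$ with a different algorithm, built on block Oja iterations. That result assumes symmetric samples and $n\gtrsim d/\varepsilon$ however small the fluctuation is.

**Our Contribution** *We prove the main theorem of Düngler and Sanyal [2025] from two elementary observations.*

First, the suitably rescaled iterate has a component along the target eigenvector that is a martingale. One recursion for the iterate's second moment bounds both the variance of this martingale and the mass in all other directions. The recursion never requires the updates to be independent of the starting vector. This matters because an adaptive noise level depends on the iterate.

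Second, by Ky Fan's inequality, deflation shrinks the eigengap by at most the energy lost so far. That loss is the quantity we are bounding anyway, so no perturbation argument is needed.

Our norm and trace estimates are versions, for the iterate, of those that Jain et al. prove for the product. Shamir [2016] also follows the unnormalized iterate, Kumar and Sarkar [2024] use related coupled recursions, and Gu et al. showed that second moments suffice. Adding up the rounds through the inequality $\mu_1\ge\lambda_i$ of Lemma B.1 is due to Jambulapati et al. The private subroutines and the idea that clipping is rarely active are due to Liu et al.

## 2 Problem formulation and Main Theorem

We write $\|\cdot\|_2$ for the operator norm, $\|\cdot\|$ for the Euclidean norm, and $L=\log(1/\delta)$. All projections are orthogonal.

**Assumption A.** The matrices $A_i\in\mathbb R^{d\times d}$ are i.i.d., possibly nonsymmetric, and satisfy the following.

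- **A.1** $\mathbb EA_i=\Sigma\succeq0$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_d$, and $\Delta=\min_{i\le k}(\lambda_i-\lambda_{i+1})>0$. Put $\kappa'=\lambda_1/\Delta$.
- **A.2** $\|A_i-\Sigma\|_2\le\lambda_1M$ almost surely.
- **A.3** Both $\mathbb E(A_i-\Sigma)(A_i-\Sigma)^\top$ and $\mathbb E(A_i-\Sigma)^\top(A_i-\Sigma)$ have norm at most $\lambda_1^2V$.
- **A.4** Define $\gamma$ by $\lambda_1^2\gamma^2=\max_{\|v\|=1}\|\mathrm{Cov}(A_iv)\|_2$. For all unit $u,v$ and all projections $P$,
$$\mathbb E\exp\left(\left(\frac{|u^\top P(A_i-\Sigma)Pv|^2}{K^2\lambda_1^2\gamma^2}\right)^{1/(2a)}\right)\le2 .$$

**Definition 1.** A randomized map $q$ is $(\varepsilon,\delta)$-DP if $\Pr(q(S)\in E)\le e^\varepsilon\Pr(q(S')\in E)+\delta$ for all events $E$ and all neighbors $S,S'$. We cover both lists that differ in one entry and multisets that differ by adding or removing one element.

**Definition 2.** A matrix $U$ with orthonormal columns $u_1,\dots,u_k$ is $\zeta$-useful if $\sum_{i\le k}u_i^\top\Sigma u_i\ge(1-\zeta^2)\sum_{i\le k}\lambda_i$.

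Each step of the algorithm needs a range $\hat\Lambda$ for its $b$ gradients. The same proof covers two ways of obtaining it.

- **(R1)** Set $\hat\Lambda=\lambda_1^2\gamma^2$. This needs no further hypothesis. The learning rates in the original proof already depend on this number.
- **(R2)** Call PrivTopEigenval of Liu et al., as the original algorithm does. Like the original proof, we take its accuracy from their Theorem 6.1 (Lemma A.4 below), so we assume that theorem's hypotheses. Namely, $b\ge CdL/\varepsilon$, and for $v\in\operatorname{Im}P$ the bound A.4 holds with $\|\mathrm{Cov}(PA_iPv)\|_2$ in place of $\lambda_1^2\gamma^2$.

Throughout, $a$ is a constant and $\xi\in(0,1]$ is an accuracy parameter of our choice. The notation $\tilde O$ hides factors polylogarithmic in $n,d,1/\varepsilon,L,1/\xi$ and polynomial in $K$. The letter $C$ denotes a sufficiently large factor of this kind.

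**Theorem 2.1 (Main Theorem).** *Let $\varepsilon\in(0,0.9)$ and $0<k<d$. Then $k$-DP-PCA is $(\varepsilon,\delta)$-DP for all inputs and parameters. Suppose further that Assumption A holds, that the range is obtained by (R1) or (R2), that $\delta\le1/n$, and that*
$$n\ge C\max\left\{e^{\kappa'^2}+\frac{d\kappa'\gamma\sqrt L}{\varepsilon}+\kappa'M+\kappa'^2V+\frac{\sqrt d\,L^{3/2}}{\varepsilon},\ \ \lambda_1^2\kappa'^2k^3V,\ \ \frac{\kappa'^2\gamma k^2d\sqrt L}{\varepsilon}\right\}.\tag{1}$$
*With the parameters (3), the output is $\zeta$-useful with probability at least $0.99$, where*
$$\zeta=\tilde O\left(\kappa'\left(\sqrt{\frac{Vk}{n}}+\frac{\gamma dk\sqrt L}{\varepsilon n}\right)\right)+\xi .\tag{2}$$

Taking $\xi=\sqrt{V/n}$ absorbs the last term and gives the bound of Düngler and Sanyal. The statement differs from the printed one in three places.

1. **The tail constant.** The printed A.4 has $1$ on the right, which would force $A_i=\Sigma$. We use $2$, a weaker assumption.
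2. **The residual $\xi$.** The choice above costs only powers of $\log n$, unless $V$ is superpolynomially small. In that regime some residual is unavoidable. As $V,\gamma\to0$ the first term of (2) vanishes, but finitely many multiplications by $I+\eta_t\Sigma$ with $\eta_t>0$ do not produce an eigenvector. The original proof bounds this residual by $1/n$ and then omits it, which corresponds to $\xi=1/n$.
3. **The range.** The original proof invokes the guarantee for PrivTopEigenval, but its hypotheses do not follow from (1) and Assumption A, and its conclusion can fail (Remark E.2). Option (R2) keeps the algorithm and states those hypotheses. Option (R1) keeps the hypotheses and replaces that one call.

Düngler and Sanyal [2026] likewise use the constant $2$, a tail bound normalized by the covariance, and a condition $n\gtrsim d/\varepsilon$.

Our proof never uses A.2. It uses $n\ge e^{\kappa'^2}$ only in its last lines, to treat $\kappa'$ and $k$ as logarithmic. The original proof uses that condition similarly, to fit a round into $O(\log^3n)$ steps. Theorem D.1 gives the bound without it.

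## 3 Algorithm and Proof Sketch

**Algorithm 1** $k$-DP-PCA [Düngler and Sanyal, 2025]

1. Split the samples into $k$ blocks of size $m=\lfloor n/k\rfloor$, and set $P_0=I$.
2. In round $i=1,\dots,k$, let $u_i$ be the output of Algorithm 2 on block $i$ with projection $P_{i-1}$. Set $P_i=P_{i-1}-u_iu_i^\top$.
3. Return $U=(u_1,\dots,u_k)$.

**Algorithm 2** ModifiedDP-PCA, with projection $P$ and parameters $B,\{\eta_t\},\tau$

1. Draw $w\sim\mathcal N(0,I)$ and set $\omega_0=Pw/\|Pw\|$.
2. In step $t=1,\dots,T=\lfloor m/B\rfloor$:
   - Form $g_j=PA_jP\omega_{t-1}$ for the first $b=\lfloor B/2\rfloor$ samples of the $t$-th batch of size $B$.
   - Obtain $\hat\Lambda$. Under (R2), use privacy $(\varepsilon/2,\delta/2)$ and failure probability $\tau'=\tau/(2T)$.
   - Compute $\hat g_t=\mathrm{PrivMean}(\{g_j\},\hat\Lambda)$ by Algorithm 3.
   - Let $\omega_t$ be $\omega_{t-1}+\eta_tP\hat g_t$, normalized. If a subroutine aborts or this vector is zero, keep $\omega_t=\omega_{t-1}$.
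3. Return $\omega_T$.

For a large absolute constant $C_0$ and a small constant $c=c(a)$, we take
$$\eta_t=\frac1{\lambda_1},\qquad T_0=\left\lceil C_0\kappa'\log\frac{d\kappa'}{\xi}\right\rceil,\qquad B=\left\lfloor\frac m{T_0}\right\rfloor,\qquad\tau=\frac ck.\tag{3}$$

PrivMean clips the gradients, averages them and adds $\beta_tz_t$. Here $z_t$ is a fresh standard Gaussian vector, and $\beta_t$ is determined by $\hat\Lambda$. We put $\beta_t=0$ after an abort. Let $\bar A_t$ be the mean of the $b$ samples used in step $t$, and define
$$\ell=\log^a\frac{bd}{\tau'},\qquad\beta=\frac{48K\gamma\ell\sqrt{2d\log(5/\delta)}}{\varepsilon b},\qquad\rho^2=\frac Vb+d\beta^2 .$$

**Definition 3.** Step $t$ is *clean* if $\hat g_t=P\bar A_t\omega_{t-1}+\beta_tz_t$ and $\beta_t\le\lambda_1\beta$.

With high probability every step is clean (Appendix E). A clean step is a power iteration with centered noise of relative size $\rho$. Hence a round whose eigengap is at least $\Delta/2$ ends with squared error about $\kappa'\rho^2$ (Appendix C). The gap stays above $\Delta/2$ as long as the total lost energy is below $\Delta/2$ (Appendix B). One application of Markov's inequality to that total finishes the proof (Appendix D).

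# Appendix

## A Mathematical Preliminaries

We quote four results. The privacy statements refer to replacing one entry of a list.

**Lemma A.1** [Fan, 1949]. *If $w_1,\dots,w_r$ are orthonormal, then $\sum_{j\le r}w_j^\top\Sigma w_j\le\sum_{j\le r}\lambda_j$.*

**Lemma A.2** [Dwork and Roth, 2014; Kairouz et al., 2015]. *Let $\varepsilon\le0.9$.*

1. *Privacy is preserved by post-processing, and privacy parameters add under adaptive composition.*
2. *A composition of $d$ mechanisms, each $\big(\varepsilon/(2\sqrt{2d\log(2/\delta)}),\,\delta/(2d)\big)$-DP, is $(\varepsilon,\delta)$-DP.*
3. *A query of Euclidean sensitivity $D$ becomes $(\varepsilon,\delta)$-DP on adding independent Gaussian noise of standard deviation $D\sqrt{2\log(1.25/\delta)}/\varepsilon$ to each coordinate.*

**Lemma A.3** (Private histogram [Bun et al., 2016; Karwa and Vadhan, 2018]). *Fix a partition into bins. Add independent Laplace noise of scale $2/\varepsilon$ to each nonzero count, and release the bins whose noisy count is at least $1+(2/\varepsilon)\log(2/\delta)$, with those counts. This is $(\varepsilon,\delta)$-DP.*

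The last result is needed only for (R2).

**Lemma A.4** [Liu et al., 2022, Theorem 6.1, with weakened constants]. *Let $A_1,\dots,A_b$ be i.i.d. with PSD mean. Suppose they satisfy A.4 for $P=I$, with $\|\mathrm{Cov}(A_jv)\|_2$ in place of $\lambda_1^2\gamma^2$. Fix a unit vector $\omega$ and put $\Lambda=\|\mathrm{Cov}(A_j\omega)\|_2$. Let $b\ge CdL/\varepsilon$, where $C$ also includes logarithms of $1/\tau$. Then PrivTopEigenval, run on $\{A_j\omega\}$ with parameters $(\varepsilon,\delta,\tau)$, returns $\hat\Lambda\in[\Lambda/2,4\Lambda]$ with probability at least $1-\tau$.*

## B Deflation

**Lemma B.1.** *Let $i\le k$, let $u_1,\dots,u_{i-1}$ be orthonormal, and let $P$ project onto their orthogonal complement. Put $D=\sum_{j<i}(\lambda_j-u_j^\top\Sigma u_j)$. The two largest eigenvalues of $P\Sigma P$ satisfy*
$$\mu_1\ge\lambda_i\qquad\text{and}\qquad\mu_1-\mu_2\ge\Delta-D .$$

*Proof.* The space $\operatorname{Im}P$ has codimension $i-1$, so it contains a unit vector in the span of the top $i$ eigenvectors of $\Sigma$. Hence $\mu_1\ge\lambda_i$.

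Apply Lemma A.1 to $u_1,\dots,u_{i-1}$ together with the top two eigenvectors of $P\Sigma P$ in $\operatorname{Im}P$. This gives $\mu_1+\mu_2\le\lambda_i+\lambda_{i+1}+D$. Subtract it from $2\mu_1\ge2\lambda_i$. ∎

## C Analysis of One Round

**Theorem C.1.** *Fix a projection $P$ such that $P\Sigma P$ has top eigenvector $v$ and gap $\mu_1-\mu_2\ge\Delta/2$. Let $p\in(0,1)$, and run Algorithm 2 with $\eta_t=1/\lambda_1$, $T\ge\kappa'$ and $T\rho^2\le p^3/8$. Suppose that with probability at least $1-p$ all steps are clean. Then there is an event $G$ with $\Pr(G)\ge1-3p$ and*
$$\mathbb E\big[\sin^2(\omega_T,v)\,\mathbf 1_G\big]\le\alpha:=32\kappa'\rho^2+4dp^{-2}e^{-T/(4\kappa')} .$$

*Proof.* The standard normal variable $h=v^\top w$ has $|h|\ge p$ with probability at least $1-p$. Until the last paragraph, condition on such a value of $h$, and choose the sign of $v$ so that $h>0$.

**The unnormalized iterate.** Put $E_t=\bar A_t-\Sigma$. Define $y_0=Pw/h$ and $y_t=Qy_{t-1}+e_t$, where
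$$Q=\frac{\lambda_1P+P\Sigma P}{\lambda_1+\mu_1},\qquad e_t=\frac{P\big(E_ty_{t-1}+\min(\beta_t,\lambda_1\beta)\,\|y_{t-1}\|\,z_t\big)}{\lambda_1+\mu_1}.$$
This process is defined whether or not the steps are clean, and we do not condition on cleanness. If all steps are clean and $y_T\ne0$, then by induction each $y_t$ is a positive multiple of $\omega_t$.

The symmetric matrix $Q$ fixes $v$. Since $\mu_1\le\lambda_1$, its norm on $v^\perp$ is at most $1-\theta$, where $\theta=1/(4\kappa')$.

**The recursion.** Let $Y_t=\mathbb E\,y_ty_t^\top$ and $N_t=\mathbb E\,e_te_t^\top$. The matrix $E_t$ is centered and independent of the past. The vector $z_t$ is centered and independent of the past, $E_t$ and $\beta_t$ jointly. So $e_t$ has mean zero given the past, all cross terms vanish, and
$$Y_t=QY_{t-1}Q+N_t,\qquad N_t\preceq\lambda_1^{-2}P\,\mathbb E[E_tY_{t-1}E_t^\top]\,P+\beta^2\operatorname{Tr}(Y_{t-1})\,P .$$
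By A.3, both $\mathbb E\,E_tE_t^\top$ and $\mathbb E\,E_t^\top E_t$ have norm at most $\lambda_1^2V/b$. Use the first, with $\operatorname{Tr}Y_{t-1}\le d\|Y_{t-1}\|_2$, to bound the norm of $N_t$. Use the second to bound its trace. We get
$$\|N_t\|_2\le\rho^2\|Y_{t-1}\|_2,\qquad\operatorname{Tr}N_t\le\rho^2\operatorname{Tr}Y_{t-1}.\tag{4}$$

**The component along $v$.** We have $Y_0=vv^\top+h^{-2}(P-vv^\top)\preceq p^{-2}I$. Hence (4) gives $\|Y_t\|_2\le(1+\rho^2)^Tp^{-2}\le2p^{-2}$ for $t\le T$. The sequence $x_t=v^\top y_t$ is a martingale with $x_0=1$ and increments $v^\top e_t$, so
$$\mathbb E(x_t-1)^2=\sum_{s\le t}v^\top N_sv\le2T\rho^2p^{-2}\le p/4 .$$
Thus $\mathbb Ex_t^2\le2$, and Chebyshev's inequality gives $\Pr(x_T<1/2)\le p$.

**The other components.** Let $r_t=\mathbb E\|y_t-x_tv\|^2$, so that $\operatorname{Tr}Y_t\le2+r_t$. We have $\rho^2\le1/(8T)\le\theta/2$ and $\theta\le1/4$. The recursion and (4) therefore give
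$$r_t\le(1-\theta)^2r_{t-1}+\rho^2(2+r_{t-1})\le(1-\theta)r_{t-1}+2\rho^2 .$$
Since $r_0\le dp^{-2}$, it follows that $r_T\le dp^{-2}e^{-\theta T}+2\rho^2/\theta=\alpha/4$.

Finally, let $G$ be the event that $|h|\ge p$, $x_T\ge1/2$ and all steps are clean. Then $\Pr(G)\ge1-3p$. On $G$ we have $\sin^2(\omega_T,v)\le4\|y_T-x_Tv\|^2$. Take the expectation given $h$ and then average over $h$. ∎

## D Proof of Main Theorem

**Theorem D.1.** *The utility claim of Theorem 2.1 holds without A.2 when (1) and (2) are replaced by*
$$n\ge C\left(\kappa'^3k^3V+\frac{\kappa'^2k^2\gamma d\sqrt L}{\varepsilon}+\frac{\kappa'k\sqrt d\,L^{3/2}}{\varepsilon}\right),\tag{5}$$
$$\zeta=\tilde O\left(\kappa'\sqrt{\frac{Vk}n}+\kappa'^{3/2}\,\frac{\gamma dk\sqrt L}{\varepsilon n}\right)+\xi .\tag{6}$$

*Proof.* **Parameters.** Since $\lambda_1\ge\lambda_1-\lambda_{k+1}\ge k\Delta$, we have $k\le\kappa'$. By (3) and (5), $\kappa'\le T_0\le T\le2T_0=\tilde O(\kappa')$ and $b\ge n/(4kT_0)$. Therefore
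$$\rho=\tilde O\left(\sqrt{\frac{Vk\kappa'}n}+\frac{\gamma dk\kappa'\sqrt L}{\varepsilon n}\right).\tag{7}$$
Put $p=1/(600k)$. The first two terms of (5) give $k^2\kappa'T\rho^2\le10^{-10}$. As $k\le\kappa'\le T$, this implies both $T\rho^2\le p^3/8$ and $32\kappa'\rho^2\le1/(800k\kappa')$. For large $C_0$, the second term of $\alpha$ is at most $\xi^2/(800k\kappa')$. Hence
$$200\,\alpha k\lambda_1\le\Delta/2\qquad\text{and}\qquad200\,\alpha\le6400\,\kappa'\rho^2+\xi^2 .\tag{8}$$
For small $c$, the last term of (5) lets us apply Lemma E.1. It shows that, given the earlier rounds, all steps of a round are clean with probability at least $1-2\tau\ge1-p$.

**Linking the rounds.** Call round $i$ *gapped* if the top two eigenvalues of $P_{i-1}\Sigma P_{i-1}$ differ by at least $\Delta/2$. Given the earlier rounds, $P_{i-1}$ is fixed and block $i$ is fresh. So Theorem C.1 applies to each gapped round and provides an event $G_i$.

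If round $i$ is gapped and $G_i$ occurs, let $s_i$ be the squared sine of the angle between $u_i$ and the top eigenvector of $P_{i-1}\Sigma P_{i-1}$. Otherwise let $s_i=0$. Then $\mathbb Es_i\le\alpha$. By a union bound and Markov's inequality, with probability at least $1-3pk-1/200=0.99$, the event $G_i$ occurs in every gapped round and
$$\sum_{i\le k}\lambda_is_i\le200\,\alpha\sum_{i\le k}\lambda_i\le\Delta/2 .\tag{9}$$

Assume this happens. In a gapped round, $P_{i-1}\Sigma P_{i-1}\succeq0$ and Lemma B.1 give
$$u_i^\top\Sigma u_i\ge(1-s_i)\mu_1\ge(1-s_i)\lambda_i .\tag{10}$$
If all rounds before $i$ are gapped, then (9) and (10) give $D\le\Delta/2$ in Lemma B.1, so round $i$ is gapped too. By induction every round is gapped. Summing (10) and using (9) shows that $U$ is $\sqrt{200\alpha}$-useful. Now (7) and (8) give (6). ∎

**Proof of Theorem 2.1.** *Utility.* Condition (1) gives $k\le\kappa'\le\sqrt{\log n}$. So (1) implies (5), up to the logarithmic factors in $C$. The bound (6) exceeds (2) by at most the factor $\sqrt{\kappa'}\le(\log n)^{1/4}$.

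*Privacy.* Two lists that differ in one entry supply different samples to at most one step. The history before that step has the same law for both lists. Given the history, the step is $(\varepsilon,\delta)$-DP by Lemma E.1. Everything afterwards is post-processing with identical data.

A multiset must first be turned into a list. Treat $n$ as public, pad with zero matrices up to size $n$ if necessary, and draw a uniformly random ordered sample of size $n$ without replacement. This leaves the law of $n$ i.i.d. inputs unchanged.

The lists drawn from $S$ and $S\cup\{A\}$ can be coupled to differ in at most one entry. If $|S|<n$, match $A$ with a padding matrix. Otherwise, draw the list from $S\cup\{A\}$ and replace $A$, if present, by a uniformly random unused element of $S$. Averaging over the coupling gives add/remove privacy with the same $(\varepsilon,\delta)$. ∎

## E Subroutines of ModifiedDP-PCA

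Both subroutines are from Liu et al. [2022].

PrivTopEigenval splits the differences $g_{2j}-g_{2j-1}$ into disjoint groups and computes the top eigenvalue of each group's empirical second moment. It runs a private histogram on these values, with geometric bins of ratio $2^{1/4}$. It returns the left endpoint of the heaviest released bin, and aborts if there is none.

We write PrivMean with its budget $(\varepsilon/2,\delta/2)$ substituted. Put
$$s=K\sqrt{\hat\Lambda},\qquad c_0=2^{1/4}\log^2 25\in[1,13],\qquad\varepsilon_0=\frac{\varepsilon}{8\sqrt{2d\log(8/\delta)}},\qquad\delta_0=\frac{\delta}{8d}.$$

**Algorithm 3** PrivMean

1. In each coordinate, run the $(\varepsilon_0,\delta_0)$-DP histogram on the $b$ values, with bins of width $c_0s$. Abort if no bin is released. Otherwise take the left endpoint of the heaviest released bin as the center.
2. Clip each coordinate of each $g_j$ to within $3s\ell$ of its center.
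3. Return the mean of the clipped vectors plus $\beta_tz_t$, where $\beta_t=24s\ell\sqrt{2d\log(5/\delta)}/(\varepsilon b)$.

**Lemma E.1.** *Given the past, each step of Algorithm 2 is $(\varepsilon,\delta)$-DP. Suppose also that the samples are i.i.d. and satisfy A.1 and A.4, that (R1) or (R2) holds, that $\ell\ge80$, and that*
$$b\ge3\ell\left(1+\frac2{\varepsilon_0}\log\frac{2d}{\delta_0\tau'}\right).\tag{11}$$
*Then, given the past, the step is clean with probability at least $1-2\tau/T$.*

With the parameters (3), a small $c$ ensures $\ell\ge80$, and the right side of (11) is $\tilde O(\sqrt d\,L^{3/2}/\varepsilon)$.

*Proof.* *Privacy.* The range costs nothing under (R1). Under (R2) it costs $(\varepsilon/2,\delta/2)$ by Lemma A.3, since a sample affects only one group. The $d$ histograms cost $(\varepsilon/4,\delta/4)$ by Lemma A.2. Given the range and the centers, the clipped mean has sensitivity at most $6s\ell\sqrt d/b$, so its release costs another $(\varepsilon/4,\delta/4)$.

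*Cleanness.* Let $\Lambda=\lambda_1^2\gamma^2$ under (R1), and $\Lambda=\|\mathrm{Cov}(g_j)\|_2\le\lambda_1^2\gamma^2$ under (R2). Except with probability $\tau'$, we have $\Lambda/2\le\hat\Lambda\le4\Lambda$. This is immediate under (R1), and under (R2) it is Lemma A.4 applied to the matrices $PA_jP$. In particular $\beta_t\le\lambda_1\beta$.

By the tail assumption and Markov's inequality, a given coordinate of a given $g_j$ is farther than $K\sqrt\Lambda\,\ell$ from its mean with probability at most $2\tau'/(bd)$. So, except with a further probability $2\tau'$, the $b$ values in every coordinate lie in an interval of length $2K\sqrt\Lambda\,\ell\le2\sqrt2\,s\ell$.

Such an interval meets at most $2\sqrt2\,\ell+2\le3\ell$ bins, so some bin holds at least $b/(3\ell)$ values. By (11) and the Laplace tail, that bin is released except with probability $\tau'/d$. Every released bin contains a value. Hence all values lie within $2\sqrt2\,s\ell+13s\le3s\ell$ of the center, and nothing is clipped. The failure probabilities sum to at most $4\tau'=2\tau/T$. ∎

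**Remark E.2** (Condition (1) does not make PrivTopEigenval accurate). Let $k=1$ and $A_i=vv^\top+R_i/d$, where $v$ is a unit vector and $R_i$ has independent uniform $\pm1$ entries. Assumption A holds with $\lambda_1=\kappa'=M=1$, $V=\gamma=1/d$ and constant $K,a$. For $\varepsilon=1/2$, $\delta=\xi=1/n$ and large $d$, condition (1) allows $n=\lceil d^{2/3}\rceil$.

The squared norm of each difference $g_{2j}-g_{2j-1}$ has mean $2/d$, and it exceeds $1/d$ except with probability $e^{-\Omega(d)}$. A group has at most $n$ members, so its top eigenvalue is then at least $1/(nd)$. Any returned range therefore satisfies $\hat\Lambda=\Omega(\gamma^2d/n)$, whereas the original proof uses $\hat\Lambda=O(\lambda_1^2\gamma^2)$. With high probability, every completed step then adds Gaussian noise of norm $\Omega(d^{1/6}/n)$ to its gradient, while the error claimed in (2) is $\tilde O(1/n)$. Option (R1) does attain (2) on this example.
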